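\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\dist}{\mathrm{dist}}
\newcommand*{\lvl}{\mathrm{level}}
\newcommand*{\alg}{\mathcal{A}}
\newcommand*{\goals}{\mathcal{G}}
\newcommand*{\topt}{t^{*}}
\newcommand*{\tbtp}{t^{\mathrm{BTP}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Beyond BFS vs.\ DFS: The Price of Blind Search in Undirected Graphs of Uniform Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing between breadth-first search (BFS) and depth-first search (DFS) requires an estimate of how the goals are spread over the levels of the search graph. We ask how well one can search with no such estimate. Our graphs are undirected and of bounded degree, and the goals lie within depth $D$ and are distributed symmetrically within each level. We give a randomised algorithm without parameters whose expected runtime is within a factor $O(D^3\log^2D)$ of that of the best algorithm that knows the graph and the goal distribution. This holds when all balls grow at a common exponential rate, up to a constant factor. It also holds in vertex-transitive graphs with at most half of their nodes on levels less than $D$. Under the growth condition the exponent 3 cannot be improved. There are such graphs on which, if nodes and moves are anonymous, every algorithm loses a factor $\Omega(D^3/\log^{11}D)$, even when told the goal probabilities and the graph up to isomorphism. Under the same condition, the best choice between BFS and DFS can lose a factor $2^{\Omega(D)}$, and every deterministic algorithm can lose $2^{\Omega(\sqrt D)}$ when nodes are named adversarially.
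\end{abstract}

\tableofcontents

\section{Introduction}

A search algorithm must divide its effort between nodes near the start and nodes far from it. The right division depends on the shape of the graph and on the depth of the goals, and usually neither is known in advance. This raises three questions:
\begin{itemize}
\item How close to optimal is the better of BFS and DFS?
\item How close to optimal can one algorithm be, if it is told nothing about the problem?
\item Would topological features of the problem improve that guarantee?
\end{itemize}

\citet{EH} proposed a model in which these questions can be made precise. Each node on level $k$ is a goal with probability $p_k$, and runtime is the number of nodes explored until a goal is found. They estimated expected BFS and DFS runtime from the vector $\mathbf p$ and from statistics of the graph, which they inferred from an assumption that branching factors are the same throughout the graph. They left open how $\mathbf p$ is to be obtained, and named algorithms that adapt to the problem as their long-term aim.

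We answer the three questions, in the worst case and up to logarithmic factors for the last two, for undirected graphs with a uniform global branching factor. The benchmark is the best of \emph{all} search algorithms, equipped with a map of the graph and with the goal distribution. After an informal overview and a literature review (Sections~\ref{sec:informal} and~\ref{sec:lit}), Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:upper} presents the algorithm and its analysis. Section~\ref{sec:lamp} develops a way of building uniform graphs in which a searcher cannot orient itself, and Section~\ref{sec:lower} uses it to prove the matching lower bound. Section~\ref{sec:summary} concludes, and Appendix~\ref{sec:notation} lists the notation.

\subsection{Informal Overview of Results}
\label{sec:informal}

Call a graph of bounded degree \emph{uniform} if the number of nodes within distance $r$ of any node is $\beta^r$ up to a constant factor, for some $\beta>1$. This is only required for $r$ up to slightly more than the maximum goal depth $D$, so the graph may be finite. It may have any amount of path redundancy, and need have no symmetry.

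Selecting between BFS and DFS is not enough. There are uniform graphs in which a goal can be found in $O(D)$ expected steps, while BFS and DFS with any radius both need exponentially many (Proposition~\ref{pr:portfolio}). No deterministic way of mixing them has a polynomial guarantee either (Proposition~\ref{pr:det}).

What does work is to search broadly first and then go deep at random. Our algorithm runs BFS for a while, and sends random walks from a sparse random sample of the nodes found. A walk that goes deep crosses every level on its way, and walks from well-spread starting points cross at different nodes. The algorithm thus makes progress on all levels at once. On uniform graphs it is within a factor $O(D^3\log^2D)$ of the benchmark, for every goal probability vector (Corollary~\ref{co:upper}). The factor depends only on the depth, although the optimal runtime can be anywhere from constant to exponential in $D$.

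Our main result is that the cube is necessary (Theorem~\ref{th:lower}). We construct a uniform graph on which a searcher with a map needs $O(D)$ steps, while any searcher that sees only anonymous nodes needs nearly $D^4$. The second searcher may know $\mathbf p$ and every topological feature of the graph. Hence complete knowledge of such features improves the worst-case guarantee by at most a polylogarithmic factor (Corollary~\ref{co:minimax}).

\section{Wider Aim and Literature Review}
\label{sec:lit}

\subsection{Wider Aim}

Algorithm selection \citep{Rice,Kotthoff} computes features of a problem and uses them to pick a member of a portfolio. Its performance is limited both by the portfolio and by the features. Runtime estimates for particular algorithms \citep{Knuth,Korf,EH} reveal neither limit. For that, one must compare against all algorithms and allow all features.

\subsection{Literature Review}

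\paragraph{Expected runtime of particular algorithms}
Following \citet{EH}, \citet{DMZ} located the BFS/DFS crossover in random ordered trees. \citet{Platnick} compared BFS with restarting random walks when goals are uniformly placed on a level. Their bounds for walks depend on the success probability of one walk, and they point out that walks suffer from transpositions. They remove the need to know the walk length by using the universal restart schedule of \citet{Luby}, whose benchmark is the best restart strategy. \citet{NM} analysed random walks in terms of the probability of moving towards a goal, and \citet{Asai} studied the expected behaviour of greedy best-first search. Competitive search for an adversarial target in a known graph is treated by \citet{ADL}.

\paragraph{Hybrid algorithms}
Systematic search has been combined with random walks in model checking \citep{SG} and in planning \citep{XMH}. Many short walks from spread-out starting points also underlie the connectivity algorithm of \citet{BKRU}. Our algorithm belongs to this family, and treats the unknown walk length in the manner of \citet{Luby}.

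\paragraph{Growth and expansion}
Our uniformity condition is the \emph{pinched exponential growth} of \citet{BS}, who proved that it implies an isoperimetric inequality and noted that the lamplighter group \citep{LPP} makes their inequality sharp. \citet{BSz} proved a related inequality for vertex-transitive graphs. We use both inequalities, and our hard instances are lamplighter graphs. Proving a lower bound by showing that a searcher sees only a randomly embedded covering graph goes back at least to the glued trees of \citet{Childs}.

\subsection{Our Contribution}

To our knowledge, no earlier algorithm for level-distributed goals comes with a guarantee polynomial in the depth, against all algorithms, on graphs with path redundancy. The upper bound combines a short sampling argument with the known inequalities above. Most of the work is in the lower bound. A graph that looks like a regular tree would hide its structure, but the walk must also be slow and the growth must stay within a constant factor of $\beta^r$. We meet these demands together by letting many edges of a lamplighter graph share the same lamp.

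\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs}
A search graph $G=(V,E)$ is simple, connected and undirected, finite or infinite, with degrees at most $b\ge2$ and a start node $v_0$. The \emph{level} of $v$ is $\dist(v_0,v)$, and $S_k$ is the set of nodes on level $k$. We write $B(v,r)$ for the set of nodes within distance $r$ of $v$, and $B_k=B(v_0,k)$. The \emph{boundary} $\partial A$ consists of the nodes outside $A$ that have a neighbour in $A$. The base of $\log$ is 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Uniformity]\label{def:uniform}
Let $\beta>1$ and $K\ge1$. A search graph with degrees at most $b$ is \emph{$(b,\beta,K)$-uniform for depth $D$} if
\[
\beta^r/K\le |B(v,r)|\le K\beta^r
\]
for all nodes $v$ and all integers $0\le r\le R:=D+\lceil\log_\beta(2K^2)\rceil$.
\end{definition}

This is a version of the uniformity assumption of \citet{EH} that does not refer to the start node. Our upper bound also covers a version closer to theirs (Lemma~\ref{le:expansion}(b)).

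\subsection{Search Problems}

\begin{definition}[Search problem]
A \emph{search problem of depth $D\ge1$} is a search graph with $S_D\ne\emptyset$ and a random goal set $\goals\subseteq B_D$, whose distribution is invariant under all level-preserving permutations of $B_D$. The event $\Gamma$ that a goal exists must have positive probability.
\end{definition}

This includes independent goals with probabilities $\mathbf p=[p_0,\dots,p_D]$, and also a single goal placed uniformly on a random level. Our lower bounds only use independent goals on level $D$.

\subsection{Algorithms and Performance}

Nodes carry \emph{names}, which are independent and uniform in $[0,1]$ unless we say otherwise. \emph{Exploring} a node reveals whether it is a goal, and the set of names of its neighbours. An algorithm first explores $v_0$, and after that any node whose name has been revealed. It may use randomness, and unlimited memory and computation. Names, goals and the algorithm's coins are independent.

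A \emph{blind} algorithm has no further information about the names. It recognises nodes that it has seen before, and it may be designed for a particular graph and goal distribution. An \emph{informed} algorithm is also given the graph with all its names and the goal distribution. It too must start at $v_0$ and proceed to neighbours of explored nodes.

The \emph{runtime} $T$ is the number of explorations, with repetitions, up to the first goal; it is infinite if no goal is found. Let
\[
t^{\alg}=\E[T\mid\Gamma]\quad\text{for an algorithm }\alg,
\qquad \topt=\inf_{\alg\text{ informed}}t^{\alg}.
\]
The \emph{goal-free run} of an algorithm is the run in which all goal tests fail. It is independent of $\goals$, and $T>t$ exactly when its first $t$ explorations miss $\goals$.

\subsection{Probability Theory}

We need one classical fact about heavy-tailed sums. It combines Karamata's Tauberian theorem and the stable limit theorem \citep[Sec.~XIII.5--6]{Feller} with Gnedenko's local limit theorem \citep[\S50]{GK}.

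\begin{lemma}[Stable sums]\label{le:stable}
Let $\eta$ be a positive integer random variable with $1-\E[\xi^\eta]\sim c\sqrt{1-\xi}$ as $\xi\uparrow1$, and let $\sigma_n$ be the sum of $n$ independent copies of $\eta$. Then $\sigma_n/n^2$ converges in distribution to a random variable with values in $(0,\infty)$, and $\sup_kP(\sigma_n=k)=O(n^{-2})$.
\end{lemma}

\section{Search Without Features}
\label{sec:upper}

Algorithm~\ref{alg:btp}, \emph{breadth-then-probe} (BTP), is blind and has no parameters. A \emph{probe} is a simple random walk that explores each node it steps to.

\begin{algorithm}[h]
\begin{algorithmic}
\For{$i=1,2,\dots$}
\State $N\gets2^i$
\State explore the first $N$ nodes of BFS graph search (all nodes, if fewer)
\State $A\gets$ the set of these nodes
\For{$j=1,\dots,i$}
\For{$\lfloor N/(j^22^j)\rfloor$ independent repetitions}
\State run a probe of $2^j$ steps from a uniformly random node of $A$
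\EndFor
\EndFor
\EndFor
\end{algorithmic}
\caption{Breadth-then-probe. The search stops when a goal is explored.}
\label{alg:btp}
\end{algorithm}

\subsection{General Graphs}

Let the \emph{escape time} $\tau$ be the least integer such that, from every node of $B_{D-1}$, a simple random walk reaches level $D$ within $\tau$ steps with probability at least $1/2$. Put
\[
\Lambda=1536\,\tau\,\big(b+\log^2(2\tau)\big).
\]

\begin{lemma}[Level coverage]\label{le:cover}
Let $m\ge1$ be an integer. With probability at least $1-e^{-2m}$, the first $\Lambda m$ explorations of the goal-free run of BTP include at least $\min(m,|S_k|)$ distinct nodes of $S_k$ for every $k\le\min(D,m-1)$.
\end{lemma}

\begin{proof}
Let $j$ be the least positive integer with $s:=2^j\ge\tau$, so that $s\le2\tau$. Consider the first round with $N\ge64ms\max(b,j^2)$. It runs at least $64m$ probes of length $s$. A round costs at most $N+N\sum_{l\ge1}l^{-2}\le3N$, so this round is over after at most $6N\le\Lambda m$ explorations in total.

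Fix $k$. If $S_k\subseteq A$ or $|A\cap S_k|\ge N/2$, the BFS phase suffices. Otherwise $|A|=N$ and at least half of $A$ lies in $B_{k-1}$. A walk from $B_{k-1}$ to level $D$ meets $S_k$, so each probe of length $s$ steps on $S_k$ with probability at least $1/4$.

Let $M$ be the transition matrix of the walk. For every node $y$ and every $l$,
\[
\sum_{x\in A}M^l(x,y)\le\sum_{x\in V}\deg(x)M^l(x,y)=\deg(y)\le b .
\]
A probe therefore steps on $y$ with probability at most $sb/N\le1/(64m)$. As long as the earlier probes have found fewer than $m$ nodes of $S_k$, the next one finds a new node with probability at least $1/4-1/64\ge1/8$. By the Chernoff bound, level $k$ fails with probability at most
\[
P\big(\mathrm{Bin}(64m,1/8)<m\big)\le e^{-(7/8)^2\cdot4m}\le e^{-3m}.
\]
There are at most $m$ levels to consider, and $me^{-3m}\le e^{-2m}$.
\end{proof}

\begin{theorem}[BTP runtime in general graphs]\label{th:upper}
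In every search problem, $\tbtp\le2\Lambda\,\topt$.
\end{theorem}

\begin{proof}
Let $T$ be the runtime of BTP and $T'$ that of an informed algorithm. Let $W$ be the set explored in the first $\Lambda m$ steps of the goal-free run of BTP, and $W'$ the set explored in the first $m$ steps of that of the other algorithm. The set $W'$ has at most $\min(m,|S_k|)$ nodes on level $k$, and none if $k\ge m$. On the event of Lemma~\ref{le:cover}, some level-preserving permutation therefore maps $W'\cap B_D$ into $W$. The distribution of $\goals$ given $\Gamma$ is invariant under this permutation, so $W$ is at most as likely as $W'$ to miss $\goals$. Hence
\[
P(T>\Lambda m\mid\Gamma)\le P(T'>m\mid\Gamma)+e^{-2m}\qquad(m\ge1).
\]
Summing over $m$ gives
\[
\E[T\mid\Gamma]\le\Lambda\sum_{m\ge0}P(T>\Lambda m\mid\Gamma)\le\Lambda\big(\E[T'\mid\Gamma]+1\big)\le2\Lambda\,\E[T'\mid\Gamma].\qedhere
\]
\end{proof}

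\subsection{Uniform Graphs}

It remains to bound $\tau$. The two lemmas of this subsection use known arguments, which we include for completeness. Say that $w$ is a \emph{descendant} of $v$, and $v$ an \emph{ancestor} of $w$, if $v$ lies on a shortest path from $v_0$ to $w$.

\begin{lemma}[Expansion]\label{le:expansion}
Every $A\subseteq B_{D-1}$ satisfies $|\partial A|\ge\varepsilon|A|$ in each of the following cases.
\begin{enumerate}
\item[(a)] $G$ is $(b,\beta,K)$-uniform for depth $D$, and $\varepsilon=1/(2K^3R)$.
\item[(b)] Every node on a level $k\le D$ has between $\beta^l/K$ and $K\beta^l$ descendants on each level $k+l\le D$, and at most $K\beta^l$ ancestors on each level $k-l$; and $\varepsilon=1/(K^3D)$.
\item[(c)] $G$ is vertex-transitive, $|B_{D-1}|\le|V|/2$, and $\varepsilon=1/(2D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (a) is the argument of \citet{BS}. We have $|A|\le K\beta^D\le\beta^R/(2K)$. For $v\in A$, at least $\beta^R/(2K)$ nodes of $B(v,R)$ thus lie outside $A$. Each of them is in $B(u,R-\dist(v,u))$ for some $u\in\partial A\cap B(v,R)$. Therefore
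\[
\sum_{u\in\partial A\cap B(v,R)}\beta^{-\dist(v,u)}\ge\frac1{2K^2}.
\]
Sum over $v\in A$. Each $u$ contributes at most $\sum_{r=1}^R|B(u,r)|\beta^{-r}\le KR$.

In case (b), every descendant of $v\in A$ on level $D$ descends from some $u\in\partial A$ that descends from $v$. The sum of $\beta^{-\dist(v,u)}$ over these $u$ is thus at least $K^{-2}$. On summing over $v$, each $u$ contributes at most $KD$.

For (c), \citet{BSz} prove that in a connected vertex-transitive graph, a finite set $A$ with $|A|\le|V|/2$ and diameter $d$ in the graph metric has $|\partial A|\ge|A|/(d+1)$. Here $d\le2D-2$.
\end{proof}

\begin{lemma}[Escape time]\label{le:escape}
If $|\partial A|\ge\varepsilon|A|$ for all $A\subseteq B_{D-1}$, then $\tau\le\lceil(b/\varepsilon)^2\ln(4b^{D+1})\rceil$.
\end{lemma}

\begin{proof}
We use the discrete Cheeger inequality \citep{Dodziuk}. Weight inner products by degree and let $\kappa=\varepsilon/b$. For $f\ge0$ supported on $B_{D-1}$, apply the hypothesis to the sets $\{f^2>\lambda\}$ and integrate over $\lambda$. With Cauchy--Schwarz this gives
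\[
\kappa\|f\|^2\le\sum_{uv\in E}|f(u)^2-f(v)^2|\le\sqrt{\|f\|^2-\langle f,Mf\rangle}\,\sqrt{\|f\|^2+\langle f,Mf\rangle}.
\]
The restriction of $M$ to $B_{D-1}$ is self-adjoint with nonnegative entries, so its norm is at most $\sqrt{1-\kappa^2}$. From any node, the walk therefore stays in $B_{D-1}$ for $s$ steps with probability at most $e^{-s\kappa^2/2}\sqrt{b|B_{D-1}|}$. Finally, $|B_{D-1}|\le b^D$.
\end{proof}

\begin{corollary}[BTP runtime in uniform graphs]\label{co:upper}
For search problems of depth $D\ge2$ in any of the three cases of Lemma~\ref{le:expansion},
\[
\tbtp=O(D^3\log^2D)\cdot\topt .
\]
The implied constant depends only on $b,\beta,K$, and in case (c) only on $b$.
\end{corollary}

\begin{proof}
Lemmas~\ref{le:expansion} and~\ref{le:escape} give $\tau=O(D^3)$. Apply Theorem~\ref{th:upper}.
\end{proof}

Some condition on the graph is needed. If a single goal hangs from one leaf of a complete binary tree of depth $D-1$, then $\topt=D+1$, while a blind search inspects about half of the leaves on average.

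\subsection{Comparison with BFS and DFS}

DFS with radius $r$ follows paths of at most $r$ edges, and tries neighbours in uniformly random order. The tree search version avoids the nodes on its current path. The graph search version avoids all visited nodes.

\begin{proposition}[BFS and DFS runtime]\label{pr:portfolio}
For every large $D$ there is a search problem of depth $D$ on a $(4,2,6)$-uniform graph with $\topt\le D+4$, in which BFS, and both versions of DFS with any radius, have expected runtime $\Omega(2^{D/10})$.
\end{proposition}

\begin{proof}
Take the infinite rooted binary tree, and within the left subtree of the root join every pair of siblings. Levels are unchanged and distances shrink by at most 1, so $2^r\le|B(v,r)|\le6\cdot2^r$. Put goals on level $D$ only, with $p_D=1/2$. Then $P(\Gamma)=1-o(1)$. A depth-first traversal of the tree edges down to level $D$ meets its $k$th leaf within $D+2k$ steps, so $\topt\le D+4$. BFS needs at least $2^D$ steps.

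DFS with $r<D$ finds no goal. If $r\ge1.1D$, then with probability $1/4$ it starts to the right and its first node on level $D$ is not a goal. It then explores at least $2^{D/10}$ nodes below that node.

Let $D\le r<1.1D$. With probability $1/2$, DFS starts to the left. On each level from 2 onwards, its first descent then takes a sideways step independently with probability $1/3$. With probability $1-o(1)$, it has taken between $0.1D$ and $0.2D$ such steps when it first reaches a node $v$ on level $\lceil D/2\rceil$. Level $D$ is now out of reach until DFS backtracks from $v$. Any simple path from $v$ to a descendant $l$ levels below has at most $2l$ edges. So before backtracking, both versions explore all descendants of $v$ within $\lceil D/10\rceil$ levels.
\end{proof}

\section{Lamp Graphs}
\label{sec:lamp}

This section converts a cubic graph of nearly arbitrary shape into a uniform search graph. A blind searcher in the result can do little more than walk at random in the cubic graph.

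\paragraph{Definition}
A \emph{scaffold} is a connected 3-regular multigraph $Y$ without loops, with a root $o$, whose vertices are partitioned into \emph{rays} (one-way infinite paths). The $i$th edge of each ray has \emph{colour} $i$. The remaining edges are \emph{connectors}. At most two connectors meet at a vertex, so we can give each connector one of three further colours, called \emph{palettes}, such that connectors that meet have different palettes.

Fix an integer $L\ge4$. Let $Z$ be obtained by replacing each edge of $Y$ with a path of $2L$ edges, called a \emph{corridor}. The original vertices are \emph{junctions}. Each edge of $Z$ is assigned a \emph{lamp}. Along a corridor, the lamps are
\begin{align*}
&(i,1),\dots,(i,2L)&&\text{for a ray edge of colour }i,\\
&(q,1),\dots,(q,L),(q,1),\dots,(q,L)&&\text{for a connector with palette }q.
\end{align*}
Corridors of the same colour share their lamps. Corridors that meet have different colours, and $Z$ has no cycle shorter than $4L$. Hence:
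\begin{equation}\label{eq:local}
\text{a non-backtracking walk of at most $L$ steps repeats no vertex and no lamp.}
\end{equation}

The nodes of the \emph{lamp graph} $G(Y,L)$ are the pairs $(z,f)$ with $z\in Z$ and $f$ a finite set of lit lamps. A move follows an edge of $Z$, and either toggles the lamp of that edge or leaves it alone. The start node is $(o,\emptyset)$, and all degrees are 4 or 6.

We write $\tilde Z$ for the universal cover of $Z$. It is the 3-regular tree with every edge replaced by a corridor, rooted at a junction $\tilde o$.

\subsection{Growth Analysis}

A walk along a ray meets a new lamp at every step, and so doubles the number of nodes it can reach. A walk that changes ray must repeat $L$ lamps. This loss outweighs the number of ways to change ray, however much $Y$ branches.

\begin{lemma}[Growth of lamp graphs]\label{le:growth}
There is an absolute constant $K_0\ge6$ such that in every lamp graph, $2^r\le|B(v,r)|\le K_02^r$ for all nodes $v$ and all $r$ with $30\log(r+1)+12\le L$.
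\end{lemma}

\begin{proof}
From any vertex of $Z$ there is an infinite path with distinct lamps: if inside a connector, go to its nearer end, and then follow the ray. This gives the lower bound.

For the upper bound, lift rays, connectors and lamps to $\tilde Z$, and consider walks of length $r$ from a fixed vertex of $\tilde Z$. If $F$ is the set of lamps that a walk meets, call $w=r-|F|$ its \emph{waste}, and the pair (endpoint, $F$) its \emph{signature}. The number of nodes at distance $r$ from $v$ is at most the sum of $2^{|F|}=2^{r-w}$ over all signatures. Call a walk \emph{plain} if it does not visit both ends of any connector.

\emph{Plain walks.}
We claim that plain walks with a given start, length $r$ and waste $w$ have at most $24(w+1)^{13}$ signatures. Let $H$ be the subtree traversed and $\Pi$ the path between the endpoints. Count their sizes in edges. We have $|H|\ge r-w$, and each edge of $H\setminus\Pi$ is traversed at least twice. So $|H\setminus\Pi|\le w$ and $r-2w\le|\Pi|\le r$. The signature is determined by four choices.
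\begin{enumerate}
\item The path $\Pi$. It has $2w+1$ possible lengths, at most three first steps, and two continuations at each of its first and last interior junctions. Between these it follows a ray, as it contains no whole connector. This gives at most $12(2w+1)$ options.
\item The part of $H$ in each corridor that has an endpoint of $\Pi$ in its interior. There are at most two such corridors, and in each, $H$ extends $\Pi$ by at most $w$ edges in either direction. This gives at most $(w+1)^4$ options. Let $H_1$ be the subtree chosen so far. If $H$ contains no junction, then $H=H_1$. Otherwise $H_1$ contains a junction too.
\item The remaining ray edges. All junctions of $H$ lie on one ray. On this ray, $H$ extends the nonempty subpath covered by $H_1$ by at most $w$ edges at either end. This gives at most $(w+1)^2$ options.
\item The lamps on the remaining connector edges. These edges form stubs of at most $w$ edges, each starting at an end of a connector. The lamps of a stub are an initial or final segment of $(q,1),\dots,(q,L)$. Their union is determined by the longest initial and the longest final segment for each palette. This gives at most $(w+1)^6$ options.
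\end{enumerate}
The claim follows. Plain walks thus contribute at most $2^r\cdot24\sum_w(w+1)^{13}2^{-w}\le C2^r$.

\emph{Other walks.}
Cut the walk greedily into maximal plain pieces, say $k+1$ of them with $k\ge1$. Each piece but the last would, with one more step, visit both ends of a connector. It has therefore traversed $2L-1$ edges that carry only $L$ lamps, and has waste at least $L-1$. The whole walk has waste at least $k(L-1)$. Given its start, a piece has at most $Q=24(r+1)^{15}$ signatures over all lengths and wastes, and the signatures of the pieces determine that of the walk. The hypothesis gives $Q^2\le2^{L-2}$, so these walks contribute at most
\[
\sum_{k\ge1}Q^{k+1}2^{r-k(L-1)}\le2^r\sum_{k\ge1}(Q^22^{1-L})^k\le2^r.
\]
Summing over the distances $0,\dots,r$ completes the proof.
\end{proof}

\subsection{What a Blind Searcher Sees}
\label{sec:hide}

Let $U$ be the graph defined from $\tilde Z$ by the same rule as the lamp graph, except that every edge has its own lamp. Its nodes are pairs $u=(x,g)$, with $x\in\tilde Z$ and $g$ a finite set of edges. Its start node is $u_0=(\tilde o,\emptyset)$. The graph $U$ does not depend on the scaffold.

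For $u=(x,g)$ and $u'=(x',g')$, let $H(u,u')$ be the smallest subtree that contains $x$, $x'$ and the symmetric difference $g\triangle g'$. Every path from $u$ to $u'$ must traverse this subtree, so it has at most $\dist_U(u,u')$ edges.

A \emph{covering} is a map between graphs that preserves the root and maps the neighbours of each node bijectively to the neighbours of its image.

\begin{lemma}[Random covering]\label{le:hide}
For every covering $\phi:\tilde Z\to Z$ there is a random covering $\Phi:U\to G(Y,L)$ such that:
\begin{enumerate}
\item[(i)] for $u=(x,g)$ we have $\Phi(u)=(\phi(x),f)$, where every lamp in $f$ occurs on $\phi(H(u_0,u))$;
\item[(ii)] $P(\Phi(u)=\Phi(u'))\le2^{2-L}$ for all $u\ne u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{view} of $u=(x,g)$ at an edge $e$ consists of the component of $\tilde Z-e$ that does not contain $x$, together with the part of $g$ in that component. For every edge $e$ and every possible view $\nu$, let $\omega(e,\nu)$ be an independent fair bit, except that it is 0 for the view of $u_0$. Define
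\[
g^*(e)=\mathbf 1_g(e)+\omega(e,\text{view of $u$ at $e$})\pmod2 .
\]
If $e\notin H(u,u')$, then $u$ and $u'$ have the same view at $e$, and $g^*(e)=g'^*(e)$. In particular, $g^*$ is supported on $H(u_0,u)$. Let $f$ be the set of lamps that occur an odd number of times as the lamp of $\phi(e)$ with $g^*(e)=1$, and put $\Phi(u)=(\phi(x),f)$. This gives (i).

A move across $e$ changes $g^*$ at most at $e$. The two neighbours across $e$ have the same view at $e$ and differ in $\mathbf 1_g(e)$, so they realise both values of $g^*(e)$. Hence $\Phi$ is a covering.

For (ii), let $H=H(u,u')$ and $\Delta=g^*+g'^*\bmod2$. The bits $\Delta(e)$ are independent, and vanish outside $H$. Suppose that $e\in H$ is not incident to a leaf of $H$. Then either $e$ separates $x$ from $x'$, or by minimality of $H$ an edge of $g\triangle g'$ lies beyond $e$. In both cases the views differ, and $\Delta(e)$ is a fair bit.

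If $H$ contains a path of $L$ edges, its $L-2$ inner edges thus have fair bits, and their images have distinct lamps by \eqref{eq:local}. Given all other bits, at most one assignment to these makes $\Phi(u)=\Phi(u')$.

If $H$ contains no such path, then by \eqref{eq:local} the map $\phi$ is injective on $H$ and the lamps on $\phi(H)$ are distinct. If $x\ne x'$, then $\phi(x)\ne\phi(x')$. If $x=x'$, then $H$ has a leaf other than $x$. The edge $e$ at this leaf belongs to $g\triangle g'$ and the views at $e$ agree, so $\Delta(e)=1$. Either way $\Phi(u)\ne\Phi(u')$.
\end{proof}

\paragraph{Simulation}
Consider the first $t$ steps of the goal-free run of a blind algorithm on $U$. It explores nodes $u_1,\dots,u_t$ within distance $t$ of $u_0$, and sees the names of at most $6t+1$ nodes. Draw $\Phi$ independently of this run. Whenever a node $u$ is first seen and $\Phi(u)$ has no name yet, give $\Phi(u)$ the name of $u$. Give all other nodes of the lamp graph fresh names.

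If the names in $U$ are independent and uniform, so are the resulting names in the lamp graph, since each is a fresh sample when it is assigned. If $\Phi$ is injective on the nodes seen, the algorithm receives the same answers in both graphs. By Lemma~\ref{le:hide}(ii),
\begin{equation}\label{eq:sim}
P\big(\text{the goal-free run on $G(Y,L)$ begins }\Phi(u_1),\dots,\Phi(u_t)\big)\ge1-(6t+1)^22^{2-L}.
\end{equation}

\subsection{Deterministic Search}

A \emph{bead} is a pair of vertices joined by two parallel edges. A \emph{necklace} is a sequence of beads in which consecutive beads are joined by single edges, called \emph{links}, one at each vertex of a bead. Necklaces give a first application of the construction.

\begin{proposition}[Deterministic runtime]\label{pr:det}
For every large $D$ there is a search problem of depth $D$ on a $(6,2,K_0)$-uniform graph with $\topt=D+1$, in which every deterministic blind algorithm needs more than $2^{\sqrt D/100}$ explorations for some assignment of names.
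\end{proposition}

\begin{proof}
Let $Y$ be the two-way infinite necklace, split into two rays at a link. Let $L=\lceil\sqrt D\rceil$, and let the goals be all nodes on level $D$. Lemma~\ref{le:growth} gives uniformity. Run the algorithm for $t=\lfloor2^{\sqrt D/100}\rfloor$ steps on $U$ with any fixed distinct names. The union $H$ of the trees $H(u_0,u)$ over the nodes seen has at most $3t$ edges.

Choose $\phi$ outwards from the root by the heavy path rule \citep{ST}. At each junction other than the root, at least one of the two onward corridors in $Z$ belongs to a bead. Map to it the branch that contains more edges of $H$. After its first corridor, each link taken by a path from the root at least halves the number of edges of $H$ ahead. So such a path takes at most $1+\log(3t)$ links, and $\phi(H)$ lies in a connected union of at most $6(\log(3t)+3)$ corridors.

A walk three times the total length of these corridors can cover them all and end anywhere in them. By Lemma~\ref{le:hide}(i), the images of the explored nodes have level at most $36L(\log(3t)+3)<D$. The right-hand side of \eqref{eq:sim} is positive, so some outcome of $\Phi$ yields names for which these images are the nodes explored.
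\end{proof}

\section{A Cubic Lower Bound}
\label{sec:lower}

The rest of the analysis proves the following theorem. Note that the algorithm is chosen after the problem.

\begin{theorem}[Runtime of blind search]\label{th:lower}
For every large $D$ there is a graph that is $(6,2,K_0)$-uniform for depth $D$ with the following property. If the goals lie on level $D$, independently with probability $p_D=1/D$, then $\topt\le4D$, while every blind algorithm $\alg$ has
\[
t^{\alg}\ge c\,D^4/\log^{11}D .
\]
\end{theorem}

The idea is as follows, with $n$ slightly smaller than $D$. A random walk in the scaffold passes about $n$ necklaces, and spends about $n^2$ steps in each. Hidden shortcuts keep all of them on levels less than $D$. The walk then leaves at an unpredictable time, and passes level $D$ without lingering. So whichever node the searcher picks, it lies on level $D$ with probability only about $n^{-3}$.

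\subsection{The Scaffold}

\paragraph{Parameters}
For an integer $a$, put
\[
n=2^a,\qquad h=15a,\qquad J=nh,\qquad L=70a .
\]
Take the largest $a$ with $6LJh\le D$. Then $D=\Theta(n\log^3n)$, and $2D+1\le n^2$ for large $D$. Lemma~\ref{le:growth} applies up to radius $2D$, so every lamp graph with this $L$ is $(6,2,K_0)$-uniform for depth $D$.

\paragraph{Stages}
A \emph{stage} has three parts, from top to bottom.
\begin{itemize}
\item A necklace with $2n$ beads and links $e_0,\dots,e_{2n}$. The stage hangs from a vertex by $e_0$. A shortest path through the necklace has $4n+1$ edges.
\item A \emph{splitter}: a complete binary tree of height $a$, rooted at the lower end of $e_{2n}$. One of its $n$ leaves is the \emph{exit}.
\item At each other leaf of the splitter, a \emph{valve}: a complete binary tree of height $h$ rooted at that leaf.
\end{itemize}
Three stages of generation 1 hang from the root $o$. For $j<J$, two stages of generation $j+1$ hang from every valve leaf of generation $j$. Every valve leaf of generation $J$ is the root of an infinite binary tree. So is every exit, and we call its tree an \emph{exit tree}. The resulting graph is cubic, and has at most $2^{J(a+h+1)}\le2^{2Jh}$ stages.

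\paragraph{Shortcuts}
In each exit tree choose a vertex at depth $h$, the \emph{gate}. One gate of generation 1 is the \emph{hub}. For every other gate, subdivide an edge directly below it, subdivide an edge whose upper end is $2Jh$ steps below the hub, and join the two new vertices by an edge, a \emph{shortcut}. Use a different edge below the hub for each gate. This completes the cubic multigraph $Y$.

The hub is within distance $O(n)$ of $o$, each gate is within $2Jh+3$ of the hub, and each vertex of a stage is within $O(n)$ of its gate. For large $D$, therefore,
\begin{equation}\label{eq:near}
\dist_Y(o,y)\le\tfrac52Jh\quad\text{for every vertex $y$ of a stage.}
\end{equation}

\paragraph{Rays}
Deleting the shortcuts and one edge of each bead leaves a spanning tree, rooted at $o$, in which every vertex has a child. Let each vertex select one child. On the path from a splitter root to its gate, select the next vertex of that path; elsewhere select arbitrarily. The selected edges partition the vertices into rays. In each necklace of generation 1, give the connectors of the second, third and fourth bead three different palettes. This is allowed, since they meet no other connector.

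The \emph{position} of a vertex is the number of edges before it on its ray. A ray through a necklace starts at most $a+h$ edges above it and continues into the exit tree of the same stage. So all vertices of stages have position at most $4n+2h$. Call a vertex \emph{high} if its position is at least $4n+4h$. Call a lamp \emph{low} if it belongs to a palette or to a colour $i\le4n+4h$. If the lamps of a corridor are not low, both its ends are high.

\begin{lemma}[Levels and distances]\label{le:level}
If $(z,f)$ is on level $D$ of $G(Y,L)$ and all lamps in $f$ are low, then
\[
D-2L(8h+6)\le\dist_Z(o,z)\le D .
\]
\end{lemma}

\begin{proof}
The upper bound is immediate. The spanning tree path through a necklace of generation 1 passes the colours $1,\dots,4n$. Add a trip of $4h$ further corridors along its ray and back, and a trip across and back for each of three connectors with different palettes. This gives a \emph{tour} from $o$ to the splitter root that meets all low lamps and is $8h+6$ corridors longer than a shortest path.

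If $z$ lies in a necklace of generation 1, or is $o$, the tour shows that $(z,f)$ has level $O(nL)<D$. Otherwise, a shortest path from $o$ to $z$ begins by running through one of these necklaces. Replace that part by the tour, and light the lamps of $f$ on the way.
\end{proof}

\subsection{Walk Analysis}

Let $X_0=o,X_1,X_2,\dots$ be the \emph{non-backtracking random walk} on $Y$. Its first edge is uniform among the three at $o$. Each later edge is uniform among the two other than the edge just used.

An \emph{attempt} starts when the walk crosses the middle link $e_n$ of a necklace downwards while no attempt is in progress. It ends when the walk next crosses $e_0$ or $e_{2n}$ of that necklace, and it \emph{succeeds} in the second case.

\begin{lemma}[Attempts]\label{le:attempt}
For large $n$, given the history up to the start of an attempt:
\begin{enumerate}
\item[(i)] for each $k$, it succeeds after exactly $k$ steps with probability at most $C/n^2$;
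\item[(ii)] it lasts at least $cn^2$ steps with probability at least $1/2$;
\item[(iii)] it lasts more than $Cn^2h$ steps with probability at most $2^{-h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
During an attempt the walk behaves as in the two-way infinite necklace. After crossing a link, it next crosses a link $k\ge2$ steps later with probability $2^{1-k}$. It goes on to the next link if $k$ is even, and turns back if $k$ is odd. The generating functions of these two outcomes are
\[
\alpha=\frac{2\xi^2}{4-\xi^2},\qquad \rho=\frac{\xi^3}{4-\xi^2}.
\]
Starting just after a link is crossed, let $\eta$ be the time until the next link ahead is first crossed, and let $\chi=\E[\xi^\eta]$. Let $\psi$ be the generating function of the time until the same link is crossed back. With $\theta=\chi\psi$, conditioning on the first outcome gives $\chi=\alpha+\rho\theta$ and $\psi=\rho+\alpha\theta$. Multiplying and rearranging,
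\[
\alpha\rho\,(1-\theta)^2=\theta\,\big(1-(\alpha+\rho)^2\big).
\]
As $\xi\uparrow1$ we have $\alpha\to2/3$, $\rho\to1/3$ and $1-\alpha-\rho\sim3(1-\xi)$. Since $0\le\theta\le1$, it follows that $(1-\theta)^2\sim27(1-\xi)$, and
\[
1-\chi=(1-\alpha-\rho)+\rho(1-\theta)\sim\sqrt{3(1-\xi)} .
\]
So Lemma~\ref{le:stable} applies to the time $\sigma_n$ needed to advance $n$ links. This gives (i).

An attempt that fails must cross $e_n$ upwards and then advance $n$ links. An attempt thus lasts fewer than $cn^2$ steps with probability at most $2P(\sigma_n<cn^2)$. For small $c$ this gives (ii).

From any state, the attempt is over once the walk has crossed a link and then advanced $2n$ more in that direction. With probability at least $1/2$, this takes at most $Cn^2$ steps. Applying this $h$ times gives (iii).
\end{proof}

Call $X_0,\dots,X_s$ \emph{good} if it does none of the following: visit a gate; climb from a leaf to the root of a valve in $h$ consecutive steps; reach a valve of generation $J$; visit a high vertex.

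\begin{lemma}[Good walks]\label{le:good}
For $s\le n^5$, the walk $X_0,\dots,X_s$ is good with probability at least $1-4n^{-10}$.
\end{lemma}

\begin{proof}
Until it visits a gate, the walk can enter an exit tree only at the exit, and can then only descend. So it visits a gate with probability at most $2^{-h}$. A climb through a valve that starts at a given time has probability at most $2^{-h}$.

Suppose that the walk reaches a valve of generation $J$ without visiting a gate. For each $j\le J$, on its first visit to a splitter of generation $j$ it arrives from above and descends to a uniformly random leaf. This leaf must not be the exit. The probability of this is at most $(1-1/n)^J\le2^{-h}$.

If the walk visits no gate and no valve of generation $J$, it can meet a high vertex only in an exit tree. Since exits have position at most $4n+2h$, its last $h$ steps must then have followed a ray down that tree. At a given time, this has probability at most $2^{-h}$.

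The total is at most $(2s+2)2^{-h}\le4n^{-10}$.
\end{proof}

\begin{lemma}[Unpredictable exit]\label{le:spread}
Let $I=[\frac D{2L}-9h,\frac D{2L}+1]$. For every $s\le n^5$,
\[
P\big(\dist_Y(o,X_s)\in I\big)\le Ch^2/n^3 .
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:good} and~\ref{le:attempt}(iii), outside an event of probability $O(n^{-10})$ the walk is good and no attempt started by time $s$ lasts more than $Cn^2h$ steps. Assume this, and that $\dist_Y(o,X_s)\in I$.

Since $D/(2L)\ge3Jh$, \eqref{eq:near} shows that $X_s$ is not in a stage. So it lies in an exit tree, at some depth $i$ below the exit $y$, and not below the gate. The part of the exit tree that is not below the gate is attached to the rest of $Y$ only at $y$ and at the gate, and these are $h$ steps apart in the tree. Hence
\[
|\dist_Y(o,X_s)-\dist_Y(o,y)-i|\le2h .
\]
Thus $i\le n^2$, and $i$ belongs to a set of at most $14h$ integers determined by the stage.

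A good walk enters necklaces only from the top. Indeed, to move upwards in a splitter it would have to climb a valve or return from an exit tree. So the walk's last attempt took place in the stage of $y$, succeeded at time $s-i-a$, and was followed by $a$ steps straight to the exit. It started at some time $s'\ge s-Cn^2h$.

Condition on the history up to an attempt that starts at a given time $s'$. This history determines the stage. By Lemma~\ref{le:attempt}(i), the attempt succeeds at one of the at most $14h$ permitted times and is followed by a descent to the exit with probability at most $14h\cdot Cn^{-2}\cdot n^{-1}$.

By Lemma~\ref{le:attempt}(ii), the expected number of attempts that start during any $\lfloor cn^2\rfloor$ consecutive steps is at most 2. The expected number that start in $[s-Cn^2h,s]$ is therefore $O(h)$. Summing over $s'$ proves the lemma.
\end{proof}

\subsection{Runtime Analysis}

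\begin{proof}[Proof of Theorem~\ref{th:lower}]
The graph is $G=G(Y,L)$.

\emph{Informed search.}
Take a shortest path in $Z$ from $o$ to a vertex at distance $D$. Any way of following it in $G$ ends on level $D$. By \eqref{eq:local} its last $L$ lamps are distinct. Follow it without toggling for $D-L$ steps, and traverse the binary tree of choices for the last $L$ steps depth first. This meets $2^L$ distinct nodes of level $D$, the $k$th within $D+2k$ explorations. They contain no goal with probability at most $e^{-2^L/D}\le e^{-n^{68}}$. In that case run BFS, at a cost of at most $K_02^D\le K_02^{n^2}$ if a goal exists. Hence $P(\Gamma)=1-o(1)$ and $\topt\le4D$.

\emph{Blind search.}
Choose the covering $\phi$ at random, outwards from the root, by matching the onward corridors at each junction uniformly and independently. Then the junctions on any fixed simple path from $\tilde o$ are mapped to a non-backtracking random walk on $Y$. Given $\phi$, draw $\Phi$ as in Lemma~\ref{le:hide}.

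Fix $u=(x,g)\in U$ within distance $n^5$ of $u_0$. The tree $H(u_0,u)$ contains at most $n^5+1$ junctions. By Lemma~\ref{le:good}, with probability $1-O(n^{-5})$ none of them is mapped to a high vertex. Every edge of the tree lies on a corridor with an end at one of these junctions, so all lit lamps of $\Phi(u)$ are then low. Let $x'$ be the last junction on the path from $\tilde o$ to $x$. It is within $2L$ steps of $x$. If $\Phi(u)$ has only low lamps and lies on level $D$, Lemma~\ref{le:level} gives $\dist_Y(o,\phi(x'))\in I$. By Lemma~\ref{le:spread},
\begin{equation}\label{eq:one}
P\big(\lvl(\Phi(u))=D\big)\le Ch^2/n^3 .
\end{equation}

Now let $\alg$ be blind and let $t\le n^5$. In the simulation of Section~\ref{sec:hide}, the nodes $u_1,\dots,u_t$ are independent of $\Phi$, so \eqref{eq:one} applies to each of them. The goals are independent of both. By \eqref{eq:sim},
\[
P(T\le t)\le(6t+1)^22^{2-L}+t\cdot\frac{Ch^2}{n^3}\cdot\frac1D .
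\]
The first term is $O(n^{-60})$. For $t=\lfloor cDn^3/h^2\rfloor$ with $c$ small, we have $t\le n^5$ and $P(T\le t)\le1/4$. Since $P(\Gamma)\ge1/2$, it follows that $t^{\alg}\ge t/2$. Finally, $n=\Theta(D/\log^3D)$ and $h=\Theta(\log D)$.
\end{proof}

\begin{corollary}[Worst-case value of features]\label{co:minimax}
Let $\mathcal C_D$ be the class of search problems of depth $D$ on graphs that are $(6,2,K_0)$-uniform for depth $D$. For large $D$, with $\alg$ ranging over blind algorithms,
\[
\frac{c\,D^3}{\log^{11}D}\;\le\;\sup_{\mathcal C_D}\,\inf_{\alg}\frac{t^{\alg}}{\topt}\;\le\;\inf_{\alg}\,\sup_{\mathcal C_D}\frac{t^{\alg}}{\topt}\;\le\;C\,D^3\log^2D .
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:lower} and Corollary~\ref{co:upper}.
\end{proof}

\paragraph{Discussion}
In the first of the two middle expressions, the algorithm is selected with full knowledge of the unnamed graph and the goal distribution. This knowledge includes all branching factors, all measures of path redundancy, and $\mathbf p$. In the second, one algorithm must serve for every problem. The two agree up to a polylogarithmic factor. Features may still help on individual problems in the class, but never by more than a factor $O(D^3\log^2D)$ over BTP.

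\section{Summary and Outlook}
\label{sec:summary}

\paragraph{Summary}
For level-distributed goals in undirected graphs of bounded degree and uniform exponential growth, the worst-case price of searching blindly is cubic in the depth, up to logarithmic factors. It is attained by following BFS with random probes, and this needs no estimate of the goal probabilities. A perfect choice between BFS and DFS can be exponentially worse, and no deterministic algorithm has a polynomial guarantee against all assignments of names.

\paragraph{Limits and open questions}
The results are asymptotic, and we have not optimised constants or powers of the logarithm. The upper bound holds whatever the names are. The lower bounds need anonymous nodes and moves, and do not cover algorithms that use operator labels, state descriptions or a heuristic.

The exponent 3 is shown to be optimal only under Definition~\ref{def:uniform}, with the parameters $(6,2,K_0)$. We do not know the best exponent in cases (b) and (c) of Lemma~\ref{le:expansion}. For vertex-transitive graphs, the diffusive estimates of \citet{LP} suggest that it is smaller. Directed graphs are not covered. Finally, BTP stores its BFS phase, and we have not studied how much of the guarantee survives with less memory.

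\appendix
\section{List of Notation}
\label{sec:notation}

\begin{tabular}{lp{0.72\textwidth}}
$D$ & Maximum goal level\\
$S_k$, $B_k$, $B(v,r)$ & Level $k$; levels $0,\dots,k$; ball of radius $r$ around $v$\\
$b$, $\beta$, $K$ & Degree bound, growth rate and uniformity constant\\
$\goals$, $\Gamma$ & Goal set; event that it is nonempty\\
$t^{\alg}$, $\topt$ & Expected runtime given $\Gamma$; its infimum over informed algorithms\\
$\tau$, $\Lambda$ & Escape time; overhead in Lemma~\ref{le:cover}\\
$Y$, $Z$, $\tilde Z$ & Scaffold; its subdivision; universal cover of the subdivision\\
$L$ & Half the length of a corridor\\
$G(Y,L)$, $U$ & Lamp graph; its analogue over $\tilde Z$ with one lamp per edge\\
$\phi$, $\Phi$ & Coverings $\tilde Z\to Z$ and $U\to G(Y,L)$\\
$H(u,u')$ & Subtree spanned by the positions and differing lamps of $u,u'$\\
$n$, $J$ & Half the number of beads in a stage; number of generations\\
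$a$, $h$ & Heights of splitters and valves\\
$X_s$ & Non-backtracking random walk on $Y$\\
\end{tabular}

\end{document}
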